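\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\gI}{\hat\gamma_{\mathrm I}}
\newcommand{\gII}{\hat\gamma_{\mathrm{II}}}

\begin{document}

\title{Single-index extreme value index regression\\ beyond the worst second-order parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known convergence rates in the single-index model for the extreme value index (EVI) depend on the smallest value of the second-order parameter over the covariate space. We improve these rates by a power of the sample size. For the EVI function, the relevant quantity is the minimum, over the level sets of the index, of the \emph{largest} second-order parameter on each level set. For the index vector, it is the supremum over the region where the link is not flat. If the second-order term of the tail does not vanish, both exponents are attained without knowledge of the second-order parameter or of the smoothness, and neither can be improved. When the parameter is also H\"older continuous, we determine the local minimax risk for the EVI function up to constants. If the second-order term may vanish, we find the minimax exponent, which has two regimes and still exceeds the known one.
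\end{abstract}

{\it Keywords: Adaptive estimation; Extreme value index; Minimax rate; Peak over threshold; Second-order parameter; Single index model}

{\it MSC codes: 62G08, 62G20, 62G32}

\section{Introduction}

The probability of a rare event under a heavy-tailed distribution is largely determined by the extreme value index (EVI). Only the top of a sample is informative about this index. How much of the top can be used depends on a second-order parameter $\rho>0$, which measures how quickly the tail approaches a Pareto tail. To describe rates, we write
\[
\xi(u)=\frac{2}{2+u}.
\]
The estimator of Hill (1975) has squared error of order $n^{-\xi(1/\rho)}$ (Hall 1982), and this order is optimal (Hall and Welsh 1984, Drees 2001). Adaptation to an unknown $\rho$ was studied by Hall and Welsh (1985), Carpentier and Kim (2015) and Boucheron and Thomas (2015).

With a covariate $x\in\mathbb R^p$, both the EVI and $\rho$ become functions of $x$. Fully nonparametric estimators, such as that of Goegebeur et al.\ (2015), slow down as $p$ grows. Parametric alternatives start with Wang and Tsai (2009), and Sasaki et al.\ (2024) and Chen and Zhou (2026) treat high-dimensional regression models for extremes. Gardes and Podgorny (2025) consider an EVI that depends on a linear projection of $x$. Yang (2025) shows that the exceedances of a constant threshold concentrate where the EVI is largest, which makes the rest of the function hard to estimate.

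Our starting point is Yoshida (2022), who models the EVI as $\gamma_0(x^\top\theta_0)$ and lets the rest of the tail depend on all of $x$. Let $\rho_{\inf}=\min_x\rho(x)$, denoted $\beta_{inf}$ in that paper. With the best tuning, its Theorems 2 and 1 give the mean squared error bounds
\begin{equation}\label{old}
n^{-\xi(1/m+1/\rho_{\inf})}\ \text{ for the EVI function},\qquad n^{-\xi(1/\rho_{\inf})}\ \text{ for }\theta_0,
\end{equation}
where the penalty order $m$ is smaller than the smoothness $s$ of the link.\footnote{The last display of that Theorem 2 has denominator $2\beta_{inf}+1+1/m$. Substituting the sample fraction prescribed there gives $2\beta_{inf}+1+\beta_{inf}/m$, which is the value in (\ref{old}).} The tuning requires $\rho_{\inf}$ to be known.

We show that $\rho_{\inf}$ does not in general determine the optimal rate. The EVI is constant on each \emph{fibre} $\{x:x^\top\theta_0=z\}$, but $\rho$ need not be. The value $\gamma_0(z)$ can therefore be learned at the best point of the fibre, where a much lower threshold is safe. Likewise, $\theta_0$ can be learned in any small ball on which the link is not flat. This leads to
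\begin{equation}\label{rhos}
\rho_*=\min_z\ \max_{x:\,x^\top\theta_0=z}\rho(x),\qquad
\rho^\dagger=\sup\{\rho(x):\gamma_0'(x^\top\theta_0)\ne0\}.
\end{equation}
For a nonconstant link, $\rho_{\inf}\le\rho_*\le\rho^\dagger$. The first inequality is strict unless $\rho$ equals its global minimum on an entire fibre. We prove the following results.
\begin{itemize}
\item If the second-order term does not vanish, the exponents in (\ref{old}) improve to $\xi(1/s+1/\rho_*)$ and $\xi(1/\rho^\dagger)$. Both are optimal near every such law. For H\"older continuous $\rho$, the upper and lower bounds for the EVI function agree up to constants.
\item Under Yoshida's tail assumptions alone, the exponent $\xi(\max\{1/\rho_{\inf},\,1/s+1/\rho_*\})$ is attainable for the EVI function, and it is minimax. It exceeds the exponent in (\ref{old}), even with $m=s$, whenever $\rho_*>\rho_{\inf}$.
\end{itemize}
The estimators use neither $\rho$ nor $s$. Unlike Yoshida, we assume that the covariate space is convex and known, and that a bound on the constants of the model is available.

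The closest earlier use of a common EVI is the pooling theory of Daouia et al.\ (2021). It allows different second-order parameters across samples. Their Theorem 1 takes effective sample sizes of the same order, so the worst parameter determines the bias (see their Remark 1). We are not aware of an earlier rate involving either quantity in (\ref{rhos}).

Several of our tools are borrowed. Selection among local polynomial fits over a grid of directions follows Ga\"iffas and Lecu\'e (2007). Rates defined by a local balance equation are familiar from regression with an inhomogeneous design (Ga\"iffas 2009). Our pilot estimators use ratios of tail counts, as in Carpentier and Kim (2015), and read $\rho$ from the size of the bias, as in Hall and Welsh (1985). The estimator of $\theta_0$ is a localized score estimator in the spirit of Balabdaoui et al.\ (2019). The validation threshold is chosen by the method of Goldenshluger and Lepski (2011). The lower bounds modify a law in its far tail, an idea of Hall and Welsh (1984).

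Section 2 describes the model and the estimators, and Section 3 states the theory. Section 4 gives examples and Section 5 concludes. The appendices contain geometric facts, technical lemmas and the proofs.

\section{Single Index Model}

\subsection{Model setting}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R_+\times\X$. The set $\X\subset\mathbb R^p$, $p\ge2$, is known, compact and convex, with nonempty interior. After translation and scaling, $B(0,r_0)\subset\X\subset B(0,1)$ for some $r_0>0$, where $B(x,r)$ is a closed ball. We write
\begin{equation}\label{model}
\bar F(y|x)=P(Y>y\mid X=x)=\ell_0(x)\,y^{-1/\gamma^*(x)}e^{A(y|x)},\qquad \gamma^*(x)=\gamma_0(x^\top\theta_0),
\end{equation}
where $\|\theta_0\|=1$ and $A(y|x)=O(y^{-\beta(x)})$. The second-order parameter is $\rho(x)=\gamma^*(x)\beta(x)$.

Let $[a,b]$ be the range of $x^\top\theta_0$ on $\X$, and let $\bar\rho(z)=\max\{\rho(x):x\in\X,\ x^\top\theta_0=z\}$. In (\ref{rhos}), $x$ ranges over $\X$ and $z$ over $[a,b]$. Errors are measured by
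\[
\Risk(\hat\gamma)=E\big[\{\hat\gamma(X)-\gamma^*(X)\}^2\big],\qquad d(\theta,\theta')=\min\{\|\theta-\theta'\|,\|\theta+\theta'\|\},
\]
with $X$ independent of the sample.

\subsection{Estimation procedure}

The procedure uses the constant $M\ge2$ of conditions (C1)--(C4) below. Every estimate of a value of $\gamma^*$ or $\rho$ is truncated to $[1/M,M]$, and is set to $1$ if its formula is undefined. Ties are broken measurably. We take four disjoint subsamples $\D_1,\dots,\D_4$ of size $n'=\lfloor n/4\rfloor$ and put
\[
r_n=\exp(-\sqrt{\log n}).
\]
For $0<h\le1$, let $\Q_h$ be the Voronoi partition of $\X$ generated by a fixed maximal $h$-separated subset of $\X$. A cell $Q$ has generating point $x_Q$ and volume $|Q|$.

We begin with pilot estimators. Let $h_0=n^{-1/(4p)}$ and $t=(\log n)/(16pM^2)$. For $Q\in\Q_{h_0}$ and $j=1,2,3$, let $N_j$ count the observations in $\D_1$ with $X_i\in Q$ and $Y_i>e^{jt}$. For $x\in Q$, set
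\[
\tilde\gamma(x)=\frac{t}{\log(N_1/N_2)},\qquad
\tilde\rho(x)=-\frac{\tilde\gamma(x)}{t}\,\log\left|\log\frac{N_1N_3}{N_2^2}\right|.
\]
An observation is an \emph{exceedance of level $\tau$} if $Y_i>w_\tau(X_i)$, where $w_\tau(x)=M\tau^{-\tilde\gamma(x)}$. Its log-excess is $Z_i=\log\{Y_i/w_\tau(X_i)\}$.

Next we define a candidate $g_{\theta,\varrho,m}$ for a unit vector $\theta$, a working second-order parameter $\varrho:\X\to[1/M,M]$ and a working smoothness $m\in[1,M]$. Fix $x\in\X$ and put $z=x^\top\theta$. Given $\delta$, put $h=\delta^{1/m}$ and retain the cells of $\Q_h$ that meet $\{x':|x'^\top\theta-z|\le h\}$. Define
\[
\tau_Q=\delta^{1/\varrho(x_Q)},\qquad \Psi=\sum_{Q\ \mathrm{retained}}\tau_Q|Q|.
\]
Let $\hat\delta$ be the smallest power of two in $[1/n,1]$ for which $n\delta^2\Psi\ge1$, and take $\delta=\hat\delta$. From each retained cell $Q$, collect the exceedances of level $\tau_Q$ in $\D_3$. Regress the pooled log-excesses, by least squares, on a polynomial of degree $\lfloor M\rfloor$ in $(X_i^\top\theta-z)/h$. The truncated intercept is $g_{\theta,\varrho,m}(x)$. It depends on $x$ only through $x^\top\theta$.

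\medskip\noindent{\bf Remark 1.}
When $\varrho=\rho$, the levels $\tau_Q$ give every cell a tail bias of about $\delta$. The exceedance probabilities then differ across a fibre by powers of $n$. This difference is the source of the improvement.

\subsection{Estimation of the index vector}

Put $r=r_0r_n$ and consider the balls $B((1-r_n)x_Q,r)\subset\X$ for $Q\in\Q_{r_n}$. Call a ball \emph{active} if the oscillation (supremum minus infimum) of $\tilde\gamma$ on it is at least $r/\log n$. Let $\hat x$ maximize $\tilde\rho$ among the centres of active balls, or among all centres if no ball is active. Put
\[
\hat\rho=\tilde\rho(\hat x),\qquad \delta=n^{-\xi(1/\hat\rho)/2},\qquad \tau=\delta^{1/\hat\rho}.
\]
Keep the exceedances of level $\tau$ in $\D_2$ with $X_i\in B(\hat x,r)$. Given $\theta$, group them into the slabs $\{x:j\delta\le(x-\hat x)^\top\theta<(j+1)\delta\}$, $j\in\mathbb Z$. Let $\bar X_i$ be the mean covariate in the group of observation $i$, and set
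\[
S(\theta)=\sum_i(X_i-\bar X_i)Z_i.
\]
The estimator $\hat\theta$ minimizes $\|S(\theta)\|$ over a $1/n$-net $\Theta_n$ of the unit sphere with $O(n^{p-1})$ points.

\subsection{Tuning parameter selection}

Consider a family $\G$ of $N$ functions from $\X$ to $[1/M,M]$ and a validation region $G\subset\X$. Write $\|g\|_G^2=|G|^{-1}\int_Gg^2$. For $k=0,\dots,\lfloor\log_2n\rfloor$, let $g_k\in\G$ minimize $\sum_i\{Z_i-g(X_i)\}^2$, where the sum is over the exceedances of level $2^{-k}$ in $\D_4$ with $X_i\in G$. Put
\[
\sigma_k^2=\frac{2^k\log^2(nN)}{n|G|},\qquad T_k=\max_{l\ge k}\big(\|g_k-g_l\|_G-2\sigma_l\big)_+ .
\]
The selected function is $\mathrm{Sel}(\G,G)=g_{\hat k}$, where $\hat k$ minimizes $T_k+2\sigma_k$.

We use this rule in two ways. In both, $m$ ranges over the grid of mesh $1/\log n$ in $[1,M]$ that starts at $1$.

\emph{Estimator I.} Let $\G_{\mathrm I}$ contain all $g_{\theta,\varrho,m}$ for which $\theta\in\Theta_n$ and $\varrho$ is constant on each cell of $\Q_{r_n}$, with values in a grid of mesh $1/\log n$ in $[1/M,M]$. Set $\gI=\mathrm{Sel}(\G_{\mathrm I},\X)$.

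\emph{Estimator II.} Let $\G_{\mathrm{II}}$ contain the functions $g_{\hat\theta,\tilde\rho,m}$. For each $z$, let $x_z$ maximize $\tilde\rho$ on $\{x\in\X:x^\top\hat\theta=z\}$. With $\epsilon=n^{-\xi(1/(2M)+1/\hat\rho)/2}$, set
\[
\hat G=\{(1-r_n)x_z+r_nx:\ x\in(1-\epsilon)\X,\ z=x^\top\hat\theta\},\qquad
\gII(x)=\mathrm{Sel}(\G_{\mathrm{II}},\hat G)\big((1-\epsilon)x\big).
\]
Here validation also takes place near the best point of each fibre. The factor $1-\epsilon$ removes the outermost fibres, which can change abruptly under a small change of direction. Both estimators have single-index form.

\section{Asymptotic Theory}

Let $\|g\|_{C^s}$ be the maximum of the supremum norms of $g,g',\dots,g^{(j)}$ and the $(s-j)$-H\"older constant of $g^{(j)}$, where $j=\lceil s\rceil-1$. Let $\omega$ be nondecreasing with $\omega(0+)=0$. Our conditions are as follows.
\begin{enumerate}
\item[(C1)] $X$ has a density $f$ with $1/M\le f\le M$ on $\X$.
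\item[(C2)] $\gamma_0:\mathbb R\to[1/M,M]$ and $\|\gamma_0\|_{C^s}\le M$, where $1<s\le M$.
\item[(C3)] The functions $\ell_0$ and $\rho$ take values in $[1/M,M]$, and $|\beta(x)-\beta(x')|\le\omega(\|x-x'\|)$. For all $x\in\X$ and $y\ge M$, $|A(y|x)|\le My^{-\beta(x)}$.
\item[(C4)] For one fixed choice of sign, $\pm A(y|x)\ge M^{-1}y^{-\beta(x)}$ for all $x\in\X$ and $y\ge M$. In addition, $\max_{[a,b]}|\gamma_0'|\ge1/M$.
\end{enumerate}

Yoshida (2022) assumes the Hall expansion $\ell_0e^{A}=\ell_0+\ell_1y^{-\beta}+o(y^{-\beta})$, uniformly in $x$, with continuous $\ell_0,\ell_1,\beta$. This implies (C3) for a large $M$. Under that expansion, (C4) holds for a large $M$ exactly when $\ell_1$ has no zero and the link is not constant. Condition (C4) is used only where it is stated. We need neither the expansion itself nor continuity of $f$ or $\ell_0$.

Throughout, $n$ is sufficiently large and $c,C$ are positive constants that may change from line to line. In all upper bounds, these constants, the $o(1)$ terms and the required size of $n$ depend only on $(\X,M,s,\omega)$.

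We first define the benchmark. For $z\in[a,b]$, let $W(z,h)=\{x\in\X:|x^\top\theta_0-z|\le h\}$. Let $\delta_n(z)$ be the solution in $(0,1)$ of
\begin{equation}\label{balance}
n\delta^2\,\Psi_0(z,\delta)=1,\qquad \Psi_0(z,\delta)=\int_{W(z,\delta^{1/s})}\delta^{1/\rho(x)}\,dx,
\end{equation}
and put
\[
R_n=E\big[\delta_n(X^\top\theta_0)^2\big].
\]
Up to constants, $n\Psi_0(z,\delta)$ is the number of observations that measure $\gamma_0(z)$ with bias at most of order $\delta$.

\begin{proposition}\label{bench}
Under (C1)--(C3), $R_n\le Cn^{-\xi(1/s+1/\rho_{\inf})}$ and $R_n\le n^{-\xi(1/s+1/\rho_*)+o(1)}$. For each fixed law, $R_n=n^{-\xi(1/s+1/\rho_*)+o(1)}$.
\end{proposition}

The first theorem concerns the index vector.

\begin{theorem}\label{index}
Under (C1)--(C4),
\[
E\big[d(\hat\theta,\theta_0)^2\big]\le n^{-\xi(1/\rho_n^\dagger)+o(1)},\qquad
\rho_n^\dagger=\max\{\rho(x):|\gamma_0'(x^\top\theta_0)|\ge1/\log n\}.
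\]
Here $\rho_n^\dagger\ge\rho_*$, and $\rho_n^\dagger\to\rho^\dagger$ for each fixed law.
\end{theorem}

If the link is not constant on any subinterval of $[a,b]$, then $\rho^\dagger=\max_x\rho(x)$. The minimum in (\ref{old}) is then replaced by a maximum. The next theorem is the main result.

\begin{theorem}\label{main}
{\rm(i)} Under (C1)--(C3),
\[
\Risk(\gI)\le Cn^{C\omega(r_n)}R_n+n^{-\xi(1/\rho_{\inf})+o(1)}\le n^{-\xi(\max\{1/\rho_{\inf},\,1/s+1/\rho_*\})+o(1)}.
\]
Moreover, $\Risk(\gI)\le Cn^{-\xi(1/s+1/\rho_{\inf})}$.

{\rm(ii)} Under (C1)--(C4),
\[
\Risk(\gII)\le Cn^{C\omega(r_n)}R_n+n^{-\xi(1/s+1/\rho_*)-c}\le n^{-\xi(1/s+1/\rho_*)+o(1)}.
\]
If $\beta$ is H\"older continuous, then $n^{C\omega(r_n)}$ can be taken bounded, and $\Risk(\gII)=O(R_n)$ for each fixed law.
\end{theorem}

The last bound in (i) shows that $\gI$ never loses against the first rate in (\ref{old}), even by a logarithm.

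We turn to lower bounds. Fix a law $P_0$ satisfying (C1)--(C3). Let $\mathcal N_n$ consist of the laws that satisfy (C1)--(C3) with $2M$ in place of $M$, have the same $f$ and $\beta$ as $P_0$, and have an EVI function uniformly within $1/\log n$ of that of $P_0$. If $P_0$ satisfies (C4), we also require (C4) with $2M$. Let $\mathcal N_n^0\subset\mathcal N_n$ contain the laws with the same index vector as $P_0$.

\begin{theorem}\label{lower}
{\rm(i)} We have $R_n(P)\asymp R_n(P_0)$ uniformly over $P\in\mathcal N_n^0$, and
\[
\inf_{\hat\gamma}\sup_{P\in\mathcal N_n^0}\Risk_P(\hat\gamma)\ge cR_n(P_0).
\]
{\rm(ii)} If $P_0$ satisfies (C4), then
\[
\inf_{\check\theta}\sup_{P\in\mathcal N_n}E_P\big[d(\check\theta,\theta_0(P))^2\big]\ge n^{-\xi(1/\rho^\dagger(P_0))-o(1)}.
\]
The infima are over all estimators, including those that use $P_0$.
\end{theorem}

Under (C4) with H\"older continuous $\beta$, the minimax risk over $\mathcal N_n^0$ is therefore of exact order $R_n$. It is attained by $\gII$ computed with the constant $2M$.

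It remains to explain the second term in Theorem \ref{main}(i). Without (C4), two parts of a fibre can look exactly Pareto with slightly different indices, and the data do not reveal which part to trust. The next theorem shows that the resulting loss is unavoidable.

\begin{theorem}\label{elbow}
Fix $s>1$ and $0<\rho_1<\rho_2$. Let $M$ be large enough and $\omega(u)=Mu$. Let $\mathcal P$ be the class of laws that satisfy (C1)--(C3) for some $(\theta_0,\gamma_0,\beta)$ with $\rho_{\inf}\ge\rho_1$ and $\rho_*\ge\rho_2$. Then
\[
\inf_{\hat\gamma}\sup_{P\in\mathcal P}\Risk_P(\hat\gamma)=n^{-\xi(\max\{1/\rho_1,\,1/s+1/\rho_2\})+o(1)}.
\]
If (C4) is added to the definition of $\mathcal P$, the minimax risk is $n^{-\xi(1/s+1/\rho_2)+o(1)}$.
\end{theorem}

Thus dropping (C4) leaves the exponent unchanged if and only if $1/\rho_1-1/\rho_2\le1/s$.

\medskip\noindent{\bf Remark 2.}
Yoshida (2022) measures the error of $\alpha=-\log\gamma$. The two squared errors are equivalent on $[1/(2M),2M]$, and truncation to this interval increases neither. Our theorems therefore hold for that loss as well.

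\section{Illustration}

Consider the Burr law $\bar F(y|x)=(1+y^{\beta(x)})^{-1/\rho(x)}$, for which $A=-\rho^{-1}\log(1+y^{-\beta})$. Take $\X=[-1/2,1/2]^2$, $\theta_0=(1,0)^\top$, $s=2$ and a nonconstant link. Let $\rho$ increase linearly in $x_2$ from $\rho_{\inf}<2$ to $2$. Then (C3) and (C4) hold for a large $M$, and $\rho_*=\rho^\dagger=2$. Since $\Psi_0(z,\delta)\asymp\delta/\log(1/\delta)$, the local minimax risk has order
\[
R_n\asymp\{(\log n)/n\}^{2/3}.
\]
The table gives the exponents of $1/n$ in the upper bounds, allowing $m=2$ in (\ref{old}).

\begin{center}
\begin{tabular}{c|ccc|cc}
\hline
 &\multicolumn{3}{c|}{EVI function}&\multicolumn{2}{c}{Index vector}\\
$\rho_{\inf}$&(\ref{old})&$\gI$&$\gII$&(\ref{old})&$\hat\theta$\\
\hline
$1/4$&$4/13$&$1/3$&$2/3$&$1/3$&$4/5$\\
$1$&$4/7$&$2/3$&$2/3$&$2/3$&$4/5$\\
\hline
\end{tabular}
\end{center}

There can be a gain even when the whole conditional law depends only on the index. If $Y$ is the absolute value of a Student variable with $1/\gamma^*(x)$ degrees of freedom, then $\rho=2\gamma^*$. In this case $\rho_*=\rho_{\inf}=2\min\gamma^*$, whereas $\rho^\dagger=2\max\gamma^*$ for a nonconstant link.

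\section{Conclusion}

The single-index structure reduces the tail bias as well as the dimension, because it lets the estimator work where the Pareto approximation is best. We have determined the resulting optimal exponents and the cost of a possibly vanishing second-order term.

Some limitations remain. The rate for the index vector and the rates in Theorem \ref{elbow} are determined only up to factors $n^{o(1)}$. The dimension $p$ is fixed and affects the constants. The estimators are designed for the asymptotic analysis, and $\gI$ searches over $\exp(n^{o(1)})$ candidates. We have not studied their finite-sample performance.

\subsection*{Appendix A: Cells and fibres}

For $x\in\X$ and $0<\lambda\le1$, the contraction $x'\mapsto x+\lambda(x'-x)$ maps $\X$ into $\X\cap B(x,2\lambda)$ and multiplies volumes by $\lambda^p$. A cell $Q\in\Q_h$ contains $\X\cap B(x_Q,h/3)$ and lies in $B(x_Q,h)$. Hence $|Q|\ge ch^p$, and there are at most $Ch^{-p}$ cells. Contracting towards a point with $x^\top\theta_0=z$ also gives
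\begin{equation}\label{doubling}
|W(z,\lambda h)|\ge\lambda^p|W(z,h)|.
\end{equation}
In particular, $c\delta^{M+p}\le\Psi_0(z,\delta)\le C$. Since $\Psi_0$ is continuous and nondecreasing in $\delta$, equation (\ref{balance}) has a unique solution, and
\begin{equation}\label{range}
cn^{-1/2}\le\delta_n(z)\le Cn^{-1/(2+M+p)}.
\end{equation}

Let $v(z)$ be the $(p-1)$-dimensional volume of the fibre at $z$. One of $a,b$ is at distance at least $r_0$ from $z$. The cone over the fibre with its apex at that end lies in $\X$, so
\begin{equation}\label{cone}
|W(z,h)|\ge c\,h\,v(z),\qquad h\le r_0.
\end{equation}

Suppose that $Q\in\Q_h$ meets $\{x:|x^\top\theta-z|\le h\}$. Under the uniform law on $Q$, the variable $(x^\top\theta-z)/h$ lies in $[-3,3]$ and has density at most $Ch^p/|Q|\le C$. Let $\pi$ be a polynomial of degree at most $M$, and let $\|\pi\|$ be the Euclidean norm of its coefficients. By compactness, the measure of $\{u\in[-3,3]:|\pi(u)|\le\lambda\}$ tends to zero with $\lambda$, uniformly over $\|\pi\|=1$. Consequently,
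\begin{equation}\label{gram}
\int_Q\pi\big((x^\top\theta-z)/h\big)^2dx\ge c\,|Q|\,\|\pi\|^2.
\end{equation}

The function $\bar\rho$ is upper semicontinuous by compactness. It is lower semicontinuous because a maximizer on one fibre can be moved to nearby fibres along a segment towards either end of $\X$. Hence it is continuous on $[a,b]$.

Finally, put $\omega_n=\omega(r_n)+1/\log n$. Subdividing segments and using (C2) and (C3), we obtain
\begin{equation}\label{osc}
|\rho(x)-\rho(x')|\le C\omega_n\quad\text{whenever }\|x-x'\|\le4r_n.
\end{equation}
Note that $r_n^{-1}=n^{o(1)}$ and $n^{C\omega_n}=e^Cn^{C\omega(r_n)}=n^{o(1)}$.

\subsection*{Appendix B: Technical lemmas}

Conditions (C1)--(C3) are assumed in Lemmas \ref{pilot}--\ref{direction}.

\begin{lemma}\label{pilot}
There is an event $\mathcal E$, determined by $\D_1$ and of probability at least $1-C/n$, on which $\|\tilde\gamma-\gamma^*\|_\infty\le n^{-c}$. Under (C4), we also have $\|\tilde\rho-\rho\|_\infty\le C\omega_n$ on $\mathcal E$.
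\end{lemma}

\begin{proof}
In each cell, $EN_j\ge cnh_0^pe^{-3tM}\ge cn^{21/32}$. Let $\mathcal E$ be the event that $|N_j/EN_j-1|\le n^{-1/4}$ for all cells and all $j$. Chernoff's bound gives the stated probability. Since $\gamma^*$ is Lipschitz, on $\mathcal E$ we have
\[
\log N_j=\log\Big(n'\int_Qf\ell_0\Big)-\frac{jt}{\gamma^*(x_Q)}+A_j+O(th_0),\qquad
A_j=\log\frac{\int_Qf\ell_0\exp\{A(e^{jt}|\cdot)\}}{\int_Qf\ell_0}.
\]
The number $A_j$ lies between the infimum and the supremum of $A(e^{jt}|\cdot)$ on $Q$. Let $\beta_-,\beta_+\in[M^{-2},M^2]$ be the infimum and supremum of $\beta$ on $Q$. Then $|A_j|\le Me^{-jt\beta_-}$, and subtracting the equations for $j=1,2$ proves the first claim.

Next,
\[
\log(N_1N_3/N_2^2)=A_1-2A_2+A_3+O(th_0).
\]
Under (C4), $|A_1|\ge M^{-1}e^{-t\beta_+}\ge M^{-1}n^{-1/(16p)}$. Since $\beta_+-\beta_-\le\omega(r_n)\to0$, each of $A_2$, $A_3$ and $th_0$ is $o(|A_1|)$. The absolute value of the left side thus lies between $ce^{-t\beta_+}$ and $Ce^{-t\beta_-}$. Taking logarithms and dividing by $t\asymp\log n$ proves the second claim.
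\end{proof}

In Lemmas \ref{excess}--\ref{direction}, we condition on $\D_1$ and assume that $\mathcal E$ occurs.

\begin{lemma}\label{excess}
Uniformly over $x\in\X$ and $n^{-M}\le\tau\le1$, we have $\bar F(w_\tau(x)|x)\asymp\tau$. Given $X=x$ and an exceedance of level $\tau$, the log-excess satisfies
\[
|EZ-\gamma^*(x)|\le C\tau^{\rho(x)},\qquad P(Z>u)\le Ce^{-u/M}.
\]
\end{lemma}

\begin{proof}
On $\mathcal E$, the threshold $w=w_\tau(x)$ satisfies $w\ge M$ and $w\asymp\tau^{-\gamma^*(x)}$. This gives the first claim, and also $|A(y|x)|\le C\tau^{\rho(x)}$ for $y\ge w$. Therefore
\[
P(Z>u)=e^{-u/\gamma^*(x)}\exp\{A(we^u|x)-A(w|x)\}=e^{-u/\gamma^*(x)}\{1+O(\tau^{\rho(x)})\}.
\]
Integration over $u\ge0$ completes the proof.
\end{proof}

\begin{lemma}\label{candidate}
Fix $C_0>0$. Suppose that $(\theta,\varrho,m)$ does not depend on $\D_3$, that $\|\varrho-\rho\|_\infty\le C_0\omega_n$, and that $s-1/\log n\le m\le s$. Put $\eta=d(\theta,\theta_0)$. Then, for every $x\in\X$,
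\[
E\{g_{\theta,\varrho,m}(x)-\gamma^*(x)\}^2\le Cn^{C\omega_n}\{\delta_n(x^\top\theta_0)^2+\eta^2\},
\]
where the expectation is over $\D_3$ and $C$ may depend on $C_0$.
\end{lemma}

\begin{proof}
After reflecting $\theta_0$ and the link if necessary, $\eta=\|\theta-\theta_0\|$. At least one cell is retained, so $\Psi\ge c\delta^{M+p}$. Hence $\hat\delta$ exists and $\hat\delta\le n^{-c}$. For $1/n\le\delta\le\hat\delta$ we then have $h\le r_n$, and (\ref{osc}) gives
\begin{equation}\label{levels}
n^{-C\omega_n}\le\tau_Q\big/\delta^{1/\rho(x')}\le n^{C\omega_n},\qquad x'\in Q.
\end{equation}

\emph{Step 1: the size of $\hat\delta$.} Let $\delta_0=\delta_n(x^\top\theta_0)$ and $K=n^{C_1\omega_n}\ge e^{C_1}$, with $C_1$ a large constant. Let $\delta$ be the power of two in $[K(\delta_0+\eta),2K(\delta_0+\eta))$. By (\ref{range}), $\delta\ge1/n$. Suppose that $\delta<\hat\delta$, so that in particular $\eta\le1$. Since $1/m-1/s\le1/\log n$,
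\[
h=\delta^{1/m}\ge e^{-1}\delta^{1/s}\ge e^{-1}K^{1/s}\max(\delta_0^{1/s},\eta)\ge\delta_0^{1/s}+2\eta .
\]
The diameter of $\X$ is at most $2$, so the retained cells cover $W(x^\top\theta_0,\delta_0^{1/s})$. By (\ref{levels}) and (\ref{balance}),
\[
n\delta^2\Psi\ge K^2n^{-C\omega_n}\,n\delta_0^2\,\Psi_0(x^\top\theta_0,\delta_0)\ge1.
\]
This contradicts the minimality of $\hat\delta$. Thus $\hat\delta\le2K(\delta_0+\eta)$.

\emph{Step 2: the fit at $\delta=\hat\delta$.} Let $I_i$ indicate that observation $i$ is used. Put $u_i=(X_i^\top\theta-z)/h$, $U_i=(1,u_i,\dots,u_i^{\lfloor M\rfloor})^\top$ and
\[
\Gamma=\frac1{n'\Psi}\sum_iI_iU_iU_i^\top,\qquad V=\frac1{n'\Psi}\sum_iI_iU_i\{Z_i-\pi(u_i)\}.
\]
Here $\pi$ is the Taylor polynomial at zero, of degree $\lceil s\rceil-1$, of $u\mapsto\gamma_0(z+hu)$.

By Lemma \ref{excess} and (\ref{gram}), $EI_i\asymp\Psi$ and the smallest eigenvalue of $E\Gamma$ is at least $c$. Each entry of $\Gamma$ and of $V$ has variance at most $C/(n\Psi)\le C\delta^2$. By Chebyshev's inequality, $\|\Gamma^{-1}\|\le C$ outside an event of probability at most $C\delta^2$. The estimate is truncated, so this event contributes at most $C\delta^2$ to the mean squared error.

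On the retained cells, Lemma \ref{excess}, (\ref{levels}) and $h^s\le\delta$ give
\[
|E(Z_i\mid X_i,I_i=1)-\pi(u_i)|\le C(n^{C\omega_n}\delta+\eta).
\]
Hence $E\|V\|^2\le Cn^{C\omega_n}(\delta^2+\eta^2)$. The fitted intercept minus $\gamma_0(z)$ is the first coordinate of $\Gamma^{-1}V$, and $|\gamma_0(z)-\gamma^*(x)|\le M\eta$. The claim now follows from Step 1.
\end{proof}

\begin{lemma}\label{select}
Suppose that $\G$ and $G$ do not depend on $\D_4$. Put $\rho_G=\inf_G\rho$ and $\Lambda=\log^2(nN)/(n|G|)$. With probability at least $1-C/n$ over $\D_4$,
\[
\|\mathrm{Sel}(\G,G)-\gamma^*\|_G^2\le C\min_{g\in\G}\|g-\gamma^*\|_G^2+C\Lambda^{\xi(1/\rho_G)}.
\]
\end{lemma}

\begin{proof}
Fix $k$. Let $I$ indicate an exceedance of level $2^{-k}$ with $X\in G$, and let $\mu(x)=E(Z\mid X=x,I=1)$. Define
\[
L_g=I\big[\{Z-g(X)\}^2-\{Z-\mu(X)\}^2\big]=I\{\mu(X)-g(X)\}\{2Z-g(X)-\mu(X)\}.
\]
By Lemma \ref{excess},
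\[
EL_g=E\big[I\{g(X)-\mu(X)\}^2\big]\asymp2^{-k}|G|\,\|g-\mu\|_G^2,\qquad E|L_g|^j\le j!\,C^jEL_g\quad(j\ge2).
\]
Apply Bernstein's inequality and a union bound over $g$ and $k$. With probability at least $1-C/n$, every sample mean of $L_g$ is within $EL_g/2+C\log(nN)/n$ of $EL_g$. The function $g_k$ minimizes this sample mean, and $|\mu-\gamma^*|\le C2^{-k\rho_G}$ on $G$. It follows that, for all $k$,
\[
\|g_k-\gamma^*\|_G\le B_k+\sigma_k,\qquad B_k=C\min_{g\in\G}\|g-\gamma^*\|_G+C2^{-k\rho_G}.
\]
The spare logarithm in $\sigma_k^2$ has absorbed a constant.

Since $B_k$ decreases and $\sigma_k$ increases in $k$, we have $T_k\le2B_k$. For every $k$,
\[
\|g_{\hat k}-g_k\|_G\le T_{\hat k\wedge k}+2\sigma_{\hat k\vee k}\le(T_{\hat k}+2\sigma_{\hat k})+(T_k+2\sigma_k)\le4(B_k+\sigma_k).
\]
Thus $\|g_{\hat k}-\gamma^*\|_G\le5(B_k+\sigma_k)$. If $\Lambda\le1$, choose $2^{-k}\asymp\Lambda^{1/(2\rho_G+1)}$, which is possible because $\Lambda\ge1/n$. If $\Lambda>1$, the claim follows from boundedness.
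\end{proof}

\begin{lemma}\label{direction}
Under (C4), $\hat\rho\ge\rho_n^\dagger-C\omega_n$. With probability at least $1-C/n$ over $\D_2$,
\[
d(\hat\theta,\theta_0)\le n^{-\xi(1/\hat\rho)/2+o(1)}.
\]
\end{lemma}

\begin{proof}
We use the notation of Section 2.3.

\emph{Step 1: the ball.} Since $s>1$, the derivative $\gamma_0'$ varies by $o(1/\log n)$ on intervals of length $O(r_n)$. Also, $n^{-c}=o(r/\log n)$. The oscillation of $\tilde\gamma$ on a ball $B(x,r)\subset\X$ is therefore
\[
2r\{|\gamma_0'(x^\top\theta_0)|+o(1/\log n)\}.
\]
A point attaining $\rho_n^\dagger$ lies within $2r_n$ of some centre, and the ball with that centre is active. Lemma \ref{pilot} and (\ref{osc}) give the first claim. They also give $|\rho-\hat\rho|\le C\omega_n$ on $B(\hat x,r)$. Since this ball is active,
\begin{equation}\label{slope}
|\gamma_0'(z)|\ge1/(4\log n)\quad\text{for }|z-\hat x^\top\theta_0|\le3r.
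\end{equation}

\emph{Step 2: the design.} Put $k=n\tau r^p=r^p\delta^{-2}$. For $\theta\in\Theta_n$, write $\theta_0=\theta\cos\varphi+\theta^\perp\sin\varphi$, where $\theta^\perp$ is a unit vector orthogonal to $\theta$ and $\sin\varphi\ge0$. Let $q_i=(X_i-\hat x)^\top\theta^\perp$, with group mean $\bar q_i$.

At least $cr/\delta$ slabs lie in $\{x:|(x-\hat x)^\top\theta|\le r/2\}$. In each of them, the two parts of the ball on which $\pm(x-\hat x)^\top\theta^\perp\ge r/2$ have volume at least $c\delta r^{p-1}$. The expected number of exceedances in each part is thus at least $ck\delta/r\ge n^c$.

By Chernoff's bound, the following holds with probability at least $1-C/n$. For all $\theta\in\Theta_n$, every such part contains at least half its expected number of exceedances, and the total number is at most $Ck$. On this event,
\begin{equation}\label{spread}
\sum_i(q_i-\bar q_i)^2\ge ckr^2\quad\text{for all }\theta\in\Theta_n.
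\end{equation}

\emph{Step 3: the noise.} Let $S_0(\theta)=\sum_i(X_i-\bar X_i)\gamma^*(X_i)$. Condition on the covariates and the exceedance indicators. By Lemma \ref{excess}, the $Z_i$ are independent and uniformly subexponential, with biases at most $Cn^{C\omega_n}\delta$. The weights $X_i-\bar X_i$ have norm at most $2r$. By Bernstein's inequality, with probability at least $1-C/n$,
\[
\max_{\theta\in\Theta_n}\|S(\theta)-S_0(\theta)\|\le Cr\big(\sqrt{k\log n}+\log n+kn^{C\omega_n}\delta\big)\le kr\delta\,n^{o(1)}.
\]
At the net point nearest to $\theta_0$, the function $\gamma^*$ varies by at most $C\delta$ within each group, so $\|S_0\|\le Ckr\delta$ there. Hence $\|S_0(\hat\theta)\|\le kr\delta\,n^{o(1)}$.

\emph{Step 4: the signal.} In slab $j$,
\[
\gamma^*(X_i)=\psi_j(q_i)+O(\delta),\qquad \psi_j(q)=\gamma_0(\hat x^\top\theta_0+j\delta\cos\varphi+q\sin\varphi).
\]
By (\ref{slope}), the derivatives $\psi_j'$ have one common sign on $[-r,r]$, and $|\psi_j'|\ge\sin\varphi/(4\log n)$. In a group of size $n_j$,
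\[
\sum_i(q_i-\bar q_i)\psi_j(q_i)=\frac1{2n_j}\sum_{i,i'}(q_i-q_{i'})\{\psi_j(q_i)-\psi_j(q_{i'})\}.
\]
Summing over the groups and using (\ref{spread}), we find
\[
\|S_0(\theta)\|\ge|S_0(\theta)^\top\theta^\perp|\ge\frac{ckr^2\sin\varphi}{\log n}-Ckr\delta .
\]
At $\theta=\hat\theta$, Step 3 gives $\sin\varphi\le\delta n^{o(1)}$. Finally, $d(\theta,\theta_0)\le\sqrt2\sin\varphi$.
\end{proof}

The last lemma changes the EVI while preserving the second-order behaviour. It is applied separately at each $x$. For $0<\tau<1$ and $1/2\le\kappa\le2$, let $H_\kappa(q)=q$ on $[\tau,1]$ and $H_\kappa(q)=\tau(q/\tau)^\kappa$ on $[0,\tau]$.

\begin{lemma}\label{perturb}
Let $\bar F(y)=\ell_0y^{-1/\gamma}e^{A(y)}$ be a survival function. Then $\bar F_\kappa=H_\kappa\circ\bar F$ is a survival function of the same form, with
\begin{equation}\label{new}
\gamma_\kappa=\gamma/\kappa,\qquad \ell_{0,\kappa}=\tau^{1-\kappa}\ell_0^\kappa,\qquad A_\kappa=\kappa A+(1-\kappa)\log_+(\bar F/\tau).
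\end{equation}
The Kullback--Leibler divergence between the laws given by $\kappa$ and $\kappa'$ is at most $C\tau(\kappa-\kappa')^2$.

Suppose further that $\gamma,\ell_0$ and $\rho=\gamma\beta$ lie in $[1/M,M]$, that $|A(y)|\le My^{-\beta}$ for $y\ge M$, that $\tau=\delta^{1/\rho}$, and that $|\kappa-1|\le\lambda\delta$. Then
\[
|\log(\ell_{0,\kappa}/\ell_0)|\le C\lambda\delta\{1+\log(1/\delta)\},\qquad |A_\kappa(y)-A(y)|\le C\lambda y^{-\beta}\quad(y\ge M).
\]
\end{lemma}

\begin{proof}
Formula (\ref{new}) follows from $H_\kappa(q)=\tau^{1-\kappa}q^\kappa\exp\{(1-\kappa)\log_+(q/\tau)\}$. If $U$ has distribution function $H_\kappa$, then $\inf\{y:\bar F(y)\le U\}$ has survival function $\bar F_\kappa$. The divergence is therefore at most that between $H_\kappa$ and $H_{\kappa'}$, which equals $\tau\{\kappa'/\kappa-1-\log(\kappa'/\kappa)\}$. The last two bounds follow from (\ref{new}) and
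\[
\log_+(\bar F/\tau)\le\rho^{-1}(\bar F/\tau)^\rho\le Cy^{-\beta}/\delta.\qedhere
\]
\end{proof}

\subsection*{Appendix C: Proof of Theorems}

\begin{proof}[Proof of Proposition \ref{bench}]
Let $\delta=\delta_n(z)$. Contract $W(z,\delta^{1/s})$ with ratio $r_n$ towards a maximizer of $\rho$ on the fibre at $z$. The image lies in $W(z,\delta^{1/s})$, and $\rho\ge\rho_*-C\omega_n$ on it by (\ref{osc}). By (\ref{range}) and (\ref{cone}),
\[
\Psi_0(z,\delta)\ge c\,r_n^pn^{-C\omega_n}\,\delta^{1/s+1/\rho_*}v(z).
\]
With $\xi_*=\xi(1/s+1/\rho_*)<1$, equation (\ref{balance}) gives $\delta_n(z)^2\le\{n^{1-o(1)}v(z)\}^{-\xi_*}$. Thus
\[
R_n\le M\int_a^b\delta_n(z)^2v(z)\,dz\le n^{-\xi_*+o(1)}\int_a^bv(z)^{1-\xi_*}dz\le n^{-\xi_*+o(1)}.
\]
Without contracting, $\Psi_0(z,\delta)\ge c\delta^{1/s+1/\rho_{\inf}}v(z)$. The same calculation then gives the bound with $\rho_{\inf}$.

Now fix the law and $\rho'>\rho_*$. By continuity, $\bar\rho\le\rho'$ on an interval of positive length. For $z$ in its middle half, $\Psi_0(z,\delta_n(z))\le C\delta_n(z)^{1/s+1/\rho'}$. This middle half has positive probability, so $R_n$ is at least a positive constant times $n^{-\xi(1/s+1/\rho')}$. Let $\rho'\downarrow\rho_*$.
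\end{proof}

\begin{proof}[Proof of Theorem \ref{index}]
The bound follows from Lemmas \ref{pilot} and \ref{direction}, since the exceptional events contribute $O(1/n)$. By (C4), the set defining $\rho_n^\dagger$ contains an entire fibre, so $\rho_n^\dagger\ge\rho_*$. These sets increase to the set defining $\rho^\dagger$, so $\rho_n^\dagger\to\rho^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The losses are bounded and $R_n\ge c/n$. We may therefore discard events of probability $O(1/n)$.

(i) The family $\G_{\mathrm I}$ contains a candidate whose triple is deterministic and satisfies the assumptions of Lemma \ref{candidate} with $\eta\le1/n$. On $\mathcal E$, it follows that
\[
E\min_{g\in\G_{\mathrm I}}\|g-\gamma^*\|_\X^2\le Cn^{C\omega_n}R_n.
\]
Also, $\log N\le Cr_n^{-p}\log n=n^{o(1)}$. Lemma \ref{select} with $G=\X$ gives the first inequality, and Proposition \ref{bench} gives the second.

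Condition (C3) remains true if $\beta$ is replaced by the smaller function $\rho_{\inf}/\gamma^*$, with modulus $\omega(u)=M^4u$. The estimator does not depend on this choice. Applying the first inequality and Proposition \ref{bench} to it proves the last bound in (i).

(ii) Condition on $\D_1$ and $\D_2$, on the events of Lemmas \ref{pilot} and \ref{direction}. Put $\eta=d(\hat\theta,\theta_0)$ and $\X'=(1-\epsilon)\X$. Since $\hat\rho\ge\rho_*-C\omega_n$ and $1/s\ge1/M$,
\begin{equation}\label{eps}
\eta\le n^{-c}\epsilon,\qquad \epsilon^2\le n^{-\xi(1/s+1/\rho_*)-c}.
\end{equation}

We first bound $\rho$ on $\hat G$. Given $x\in\X$, let $x^*$ maximize $\rho$ on the true fibre through $x$, and put
\[
x'=(1-\epsilon)x^*+u\hat\theta,\qquad u=(1-\epsilon)(x-x^*)^\top\hat\theta .
\]
Then $|u|\le2\eta\le r_0\epsilon$, so $x'\in\X$ by convexity. Moreover, $x'^\top\hat\theta=(1-\epsilon)x^\top\hat\theta$ and $\|x'-x^*\|\le2\epsilon\le r_n$. Thus every $\hat\theta$-fibre that meets $\X'$ contains a point of $\X$ with $\rho\ge\rho_*-C\omega_n$. By Lemma \ref{pilot}, the same bound holds at $x_z$, with a larger $C$. Each point of $\hat G$ is within $2r_n$ of such an $x_z$, so
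\[
\rho_{\hat G}\ge\rho_*-C\omega_n.
\]

Each $\hat\theta$-fibre of $\hat G$ is a copy of the corresponding fibre of $\X'$, scaled by $r_n$. By Fubini's theorem, $|\hat G|=r_n^{p-1}|\X'|$, and the norms $\|\cdot\|_{\hat G}$ and $\|\cdot\|_{\X'}$ agree on functions of $x^\top\hat\theta$. The function $\gamma^*$ is uniformly within $M\eta$ of such a function. Therefore
\[
\big|\,\|g-\gamma^*\|_{\hat G}-\|g-\gamma^*\|_{\X'}\big|\le2M\eta,\qquad g\in\G_{\mathrm{II}}.
\]
A change of variables gives $\|\gII-\gamma^*\|_\X\le\|\mathrm{Sel}(\G_{\mathrm{II}},\hat G)-\gamma^*\|_{\X'}+M\epsilon$. Also, $\|\cdot\|_{\X'}\le C\|\cdot\|_\X$. Lemma \ref{select} now yields
\[
\|\gII-\gamma^*\|_\X^2\le C\min_{g\in\G_{\mathrm{II}}}\|g-\gamma^*\|_\X^2+C\epsilon^2+n^{-\xi(1/\rho_*)+o(1)}.
\]
By Lemma \ref{candidate} with $\varrho=\tilde\rho$, the minimum has expectation at most $Cn^{C\omega_n}(R_n+\eta^2)$. Together with (\ref{eps}), this proves the first inequality of (ii). The remaining claims follow from Proposition \ref{bench}, because $\omega(r_n)\log n\to0$ for a H\"older modulus.
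\end{proof}

For the lower bounds we use the following \emph{two-point bound}. If two laws of the sample have Kullback--Leibler divergence at most $K$, then $\int\min(dP,dP')\ge e^{-K}/2$ (Tsybakov 2009, Lemma 2.6). If their parameters are at distance $D$ in a pseudometric, the two mean squared errors of any estimator therefore sum to at least $e^{-K}D^2/4$.

\begin{proof}[Proof of Theorem \ref{lower}]
(i) Over $\mathcal N_n^0$, the function $\rho$ changes by $O(1/\log n)$. For $\delta\ge1/n$, this changes $\Psi_0$ by a bounded factor. Since $\Psi_0$ is nondecreasing in $\delta$, it changes $\delta_n(z)$ and $R_n$ by bounded factors. From now on, these quantities refer to $P_0$.

Put $h(z)=\delta_n(z)^{1/s}$. By the Vitali covering lemma, there are points $z_1,\dots,z_J\in[a,b]$, with $h_j=h(z_j)$ and $\delta_j=\delta_n(z_j)$, that have two properties. The intervals $[z_j-h_j,z_j+h_j]$ are disjoint. Every interval $[z-h(z),z+h(z)]$ meets one of them for which $h(z)\le2h_j$. The family is finite by (\ref{range}). For such $z$ and $j$, we have $|z-z_j|\le3h_j$ and $\delta_n(z)\le2^s\delta_j$. By (\ref{doubling}),
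\begin{equation}\label{vitali}
R_n\le C\sum_j\delta_j^2\,|W(z_j,h_j/2)|.
\end{equation}

Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For $\nu\in\{0,1\}^J$ and a small constant $c_1>0$, define
\[
\gamma_\nu(z)=\gamma_0(z)+c_1\sum_j\nu_j\delta_j\,\phi\big((z-z_j)/h_j\big).
\]
The supports are disjoint and $\delta_j=h_j^s$, so $\|\gamma_\nu-\gamma_0\|_{C^s}\le Cc_1$. On $W(z_j,h_j)$, apply Lemma \ref{perturb} to $\bar F(\cdot|x)$ with
\[
\tau=\delta_j^{1/\rho(x)},\qquad \kappa=\gamma_0(x^\top\theta_0)/\gamma_\nu(x^\top\theta_0).
\]
Leave the conditional law unchanged elsewhere, and keep $f$. The resulting law $P_\nu$ has link $\gamma_\nu$. Its function $A$ differs from the original by at most $Cc_1y^{-\beta(x)}$, and its $\ell_0$ differs by $o(1)$. For small $c_1$, it follows that $P_\nu\in\mathcal N_n^0$, including (C4) when this is required.

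If $\nu$ and $\nu'$ differ only in coordinate $j$, the divergence between the laws of the sample is at most
\[
Cn\delta_j^2\int_{W(z_j,h_j)}\delta_j^{1/\rho(x)}dx=C.
\]
Their EVI functions differ by $c_1\delta_j$ on $W(z_j,h_j/2)$. Apply the two-point bound to the $L^2$ distance on this set, average over $\nu$, and sum over $j$, as in Assouad's lemma. The average risk is at least $c\sum_j\delta_j^2|W(z_j,h_j/2)|$, and (\ref{vitali}) proves (i).

(ii) Fix $\rho'>\rho^\dagger$ and put $\delta=n^{-\xi(1/\rho')/2}$. Choose a unit vector $\theta_1$ with $\|\theta_1-\theta_0\|=c_1\delta$, and let $\gamma_1(z)=\gamma_0((1-c_1\delta/r_0)z)$. This link satisfies (C2). Since $a\le-r_0$ and $b\ge r_0$, the number $(1-c_1\delta/r_0)x^\top\theta_1$ lies in $[a,b]$, within $Cc_1\delta$ of $x^\top\theta_0$.

Apply Lemma \ref{perturb} with $\tau=\delta^{1/\rho(x)}$ and $\kappa=\gamma_0(x^\top\theta_0)/\gamma_1(x^\top\theta_1)$. Then $|\kappa-1|\le Cc_1\delta$, and for small $c_1$ the new law belongs to $\mathcal N_n$. If $\kappa\ne1$ at $x$, then $\gamma_0'(z)\ne0$ for some $z\in[a,b]$ within $Cc_1\delta$ of $x^\top\theta_0$. By uniform continuity of $\bar\rho$,
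\[
\rho(x)\le\bar\rho(x^\top\theta_0)\le\bar\rho(z)+o(1)\le\rho'.
\]
The divergence between the laws of the sample is thus at most $Cn\delta^{2+1/\rho'}=C$. The two-point bound gives a risk of at least $c\delta^2$. Let $\rho'\downarrow\rho^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{elbow}]
The upper bounds follow from Theorem \ref{main}. For the lower bounds, let $X$ be uniform on $\X$, let $\theta_0$ be the first coordinate vector, and put $g(z)=2+\sin z$.

First take the Burr law of Section 4 with link $g$ and constant $\rho=\rho'\in(\rho_2,\rho_2+1)$. For large $M$, it satisfies (C1)--(C4) with constant $M/2$. Its neighbourhood $\mathcal N_n^0$ then lies in both classes for large $n$. By Theorem \ref{lower} and Proposition \ref{bench}, letting $\rho'\downarrow\rho_2$, both minimax risks are at least $n^{-\xi(1/s+1/\rho_2)-o(1)}$.

It remains to prove the lower bound $cn^{-\xi(1/\rho_1)}$ without (C4). Put $\delta=n^{-\xi(1/\rho_1)/2}$ and $\tau=\delta^{1/\rho_1}$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-r_0/4]$ and to $1$ on $[r_0/4,\infty)$. With $\phi$ as above, define
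\[
\gamma^\circ(x)=g(x_1)+\delta\,\phi(4x_1/r_0)\chi(x_2),\qquad \gamma_j^*(x)=g(x_1)+j\delta\,\phi(4x_1/r_0),\quad j=0,1.
\]
Obtain $P_j$ by applying Lemma \ref{perturb}, with $\kappa=\gamma^\circ/\gamma_j^*$, to the Pareto survival function $y^{-1/\gamma^\circ(x)}$, $y\ge1$. The law $P_j$ has the single-index EVI $\gamma_j^*$, and its $\ell_0$ is $1+o(1)$.

Under $P_j$, we have $\kappa=1$, and hence $A=0$, outside the set $\Omega_j$, where
\[
\Omega_0=\{|x_1|\le r_0/4,\ x_2\ge-r_0/4\},\qquad \Omega_1=\{|x_1|\le r_0/4,\ x_2\le r_0/4\}.
\]
On $\Omega_j$, formula (\ref{new}) gives
\[
|A(y|x)|\le C\delta\log_+\big(y^{-1/\gamma^\circ}/\tau\big)\le Cy^{-\rho_1/\gamma^\circ}\,1\{y\le\tau^{-4}\}\le Cy^{-\rho_1/\gamma_j^*}.
\]
The last step uses $\delta\log(1/\tau)\to0$, and these constants do not depend on $M$. For large $M$, the law $P_j$ therefore satisfies (C1)--(C3) with
\[
\rho(x)=\rho_1+(\rho_2-\rho_1)\min\{1,\,4\operatorname{dist}(x,\Omega_j)/r_0\}.
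\]
Every fibre $\{x_1=z\}$ contains a point of $\X$ at distance at least $r_0/4$ from $\Omega_j$. If $|z|\ge r_0/2$, any point will do. Otherwise take $(z,-r_0/2,0,\dots,0)$ for $j=0$ and $(z,r_0/2,0,\dots,0)$ for $j=1$. Hence $\rho_*=\rho_2$ and $P_0,P_1\in\mathcal P$.

By Lemma \ref{perturb}, the divergence between the laws of the sample is at most $Cn\tau\delta^2=C$. The two EVI functions are at $L^2$ distance at least $c\delta$. The two-point bound gives a minimax risk of at least $c\delta^2=cn^{-\xi(1/\rho_1)}$.
\end{proof}

\end{document}
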